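# EXACT FORECASTS, UNSTABLE ROLLOUTS: SHARP THRESHOLDS FOR QUANTILE DECODING OF EVENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Event forecasters are trained and analyzed one step at a time, and then rolled out. EventFM rolls out by sampling a mark and appending that mark's median time. We determine how far one-step accuracy survives this procedure by giving the decoder the *exact* next-event law. For linear Hawkes processes with constant baselines and arbitrary nonnegative integrable kernels, the critical spectral radius falls from 1 to $\log 2$. Below it, expected counts grow linearly. Above it, they grow exponentially once the baseline is large and every mark is reachable. Bounds that are uniform over kernels and vocabularies end earlier, at $1-\log 2$ expected children per event. Among decoders that sample the mark and keep their delay stochastically bounded relative to its 0.9-quantile, the best uniform threshold is exactly $1-(\log 10)/9\approx0.744$. Finally, time normalization causes a drift of its own. For renewal processes whose log-delay density is positive, smooth and strictly log-concave, we find the exact exponent at which decoded gaps drift. A Poisson process is rolled out into $t^{1/\log 2+o(1)}$ events by time $t$, although the predictor has zero in-context excess risk.

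## 1 INTRODUCTION

A forecast of many events is usually assembled from forecasts of one. The model proposes an event, appends it to its context, and is queried again. EventFM (Anonymous, 2026) outputs mark probabilities and finitely many time quantiles for each mark. Its theory shows that, for the idealized Bayes predictor, these outputs approach those of an oracle that knows the generating process. Its rollouts sample the mark and use the corresponding median time. Its authors name long-horizon mark forecasting as a direction for improvement.

It is natural to hope that a better prior or a sharper risk bound would extend the one-step guarantee to rollouts. A calculation with one mark suggests otherwise. Between true events, the integrated hazard is exponential with mean 1. Between decoded events it is exactly $\log 2$. The rollout therefore obtains each event at a discount, and when events create further hazard the discount compounds. With several marks there is no such identity. Each mark has its own median, and the decoder can skip over hazard or face the same hazard repeatedly.

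In this paper, we find the resulting limits. We make three contributions. (1) We prove a **balance law** for linear Hawkes processes that needs no regularity of the kernels beyond integrability. It shows that median decoding divides the baseline and the kernels by $\log 2$, up to a controlled error. (2) We find the **sharp threshold for uniform guarantees**, which is $1-\log 2$ for the median. The matching examples are acyclic. They also defeat interpolation and tail extrapolation from any finite quantile grid, provided the decoded delay stays stochastically bounded relative to the sampled mark's top quantile. (3) We compute the **drift caused by time normalization** for one-mark renewal processes. This result covers every continuous delay family in EventFM's prior except the uniform one. None of these effects comes from estimation error.

## 2 BACKGROUND AND RELATED WORK

**Errors in Autoregressive Generation.** Long-horizon failures are often attributed to accumulated model error (Bengio et al., 2015), including for event sequences (Xue et al., 2022). Gerhard et al. (2017) show that fitted point processes can pass goodness-of-fit tests and still diverge when simulated. Closest in spirit, Welleck et al. (2020) show that incomplete decoding of a language model can produce infinite sequences to which the model assigns probability zero. We know of no earlier stability threshold for quantile decoding of point processes.

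**Hawkes Stability.** Under exact sampling, the threshold for linear Hawkes processes is spectral radius 1 (Hawkes, 1971; Brémaud & Massoulié, 1996). We keep kernels nonnegative, since with signed kernels and a ReLU link even stationarity is undecidable (Baeumer & Kresin, 2026). Proposition 1 of the EventFM paper represents subcritical Hawkes processes as event queues of unbounded capacity, when immigration is confined to roots and the graph is acyclic apart from self-loops. Our explicit Hawkes examples lie in that class.

**Conditional Quantiles and Bayesian Feedback.** Yang & Zentefis (2024) and Kolotilin & Wolitzky (2024) characterize the possible distributions of a conditional quantile. Lemma 1 below is the easy direction of their result, applied to an exponential variable. Our construction sustains the extreme case along a trajectory. Feeding a Bayes predictor its own *samples* yields a martingale (Fong et al., 2023). We feed it quantiles, and use the standard comparison principle for monotone, translation-equivariant maps (see Crandall & Tartar, 1980).

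**Hawkes worlds.** A *world* has finitely many marks, a nonzero constant baseline $\mu\ge0$, and kernels $\gamma_{kj}\ge0$ in $L^1(0,\infty)$. It starts empty at $\tau_0=0$. After events $(\tau_i,\kappa_i)_{i\le n}$, the hazard of mark $k$ and its integral are

$$\lambda^n_k(t)=\mu_k+\sum_{i=1}^n\gamma_{k\kappa_i}(t-\tau_i),\qquad \Lambda^n_k(t)=\int_{\tau_n}^t\lambda^n_k(u)\,du,\qquad t>\tau_n .$$

Omitting $k$ denotes the sum over marks. The exact next event $(T,\kappa)$ has density $\lambda^n_k(t)e^{-\Lambda^n(t)}$ (Daley & Vere-Jones, 2003). Write $p_k=\Pr(\kappa=k)$, and let $Q_\alpha(k)$ be the smallest $\alpha$-quantile of $T$ given $\kappa=k$.

Let $\Gamma=\int_0^\infty\gamma$, with spectral radius $\rho(\Gamma)$. The *branching number* is $\max_j\sum_k\Gamma_{kj}$, the largest expected number of children of an event. Throughout, $|\cdot|$ is the $\ell^1$ norm and vector inequalities are componentwise.

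## 3 QUANTILE ROLLOUTS

### 3.1 Decoders

Every decoder considered here samples $\kappa_{n+1}$ from the exact probabilities $p$. Decoders differ only in how they choose $\tau_{n+1}>\tau_n$.

**Level decoders.** Let $\nu$ be a probability law on a compact interval $[\alpha_-,\alpha_+]\subset(0,1)$. The *$\nu$-decoder* draws an independent level $\alpha\sim\nu$ and emits $Q_\alpha(\kappa_{n+1})$. If $\nu$ is a point mass we call it the *$\alpha$-decoder*. EventFM uses $\alpha=1/2$.

**Anchored decoders.** A decoder is *$\alpha$-anchored* if there is a function $\omega$, with $\omega(C)\to0$ as $C\to\infty$, such that in every world

$$\Pr\big(\tau_{n+1}-\tau_n>C\,(Q_\alpha(\kappa_{n+1})-\tau_n)\ \big|\ \text{past},\kappa_{n+1}\big)\le\omega(C).\tag{1}$$

On a grid with top level $\alpha$, this includes every choice of level and every interpolation. It also includes extrapolated tails of fixed shape whose scale is at most proportional to the top quantile delay.

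Let $N(t)$ be the vector of decoded counts by time $t$, and let $m(t)=\mathbb EN(t)$. The constants that govern rollouts are

$$\ell_\alpha=\log\frac1{1-\alpha},\qquad \ell=\int\ell_\alpha\,\nu(d\alpha),\qquad a_\alpha=1-\frac{1-\alpha}{\alpha}\,\ell_\alpha\in(0,1).$$

### 3.2 Theoretical Analysis

**A fixed world.** The true mean count solves $m(t)=\mu t+(\gamma*m)(t)$, where $(\gamma*m)(t)=\int_0^t\gamma(u)m(t-u)\,du$. A $\nu$-rollout solves the same equation with $\ell m(t)$ on the left, up to a controlled error (Thm. 1). Its stability threshold is therefore $\rho(\Gamma)=\ell$. Below the threshold, its rates at large baseline are asymptotically $(\ell I-\Gamma)^{-1}\mu$ (Cor. 1).

**All worlds at once.** Define the worst-case inflation of a decoder by

$$\mathcal I(r)=\sup\Big\{\frac{|m(t)|}{1+|\mu|t}\ :\ t>0,\ \text{worlds with branching number at most }r\Big\}.$$

Exact sampling has $\mathcal I(r)\le1/(1-r)$ for $r<1$. The $\alpha$-decoder has $\mathcal I(r)<\infty$ for $r<a_\alpha$. Every $\alpha$-anchored decoder has $\mathcal I(r)=\infty$ for $r>a_\alpha$ (Thm. 2).

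**An unknown time scale.** A scale-invariant predictor re-estimates its time unit from its own output. For the renewal worlds of Appendix D, the $n$-th decoded gap is $n^{\beta+o(1)}$, where a one-dimensional integral determines $\beta$ (Thm. 3).

## 4 CONSEQUENCES

### 4.1 Choice of Decoder

Table 1: Thresholds for Hawkes worlds with exact one-step forecasts. The last row is classical.

| Decoder | Fixed world: $\rho(\Gamma)$ | Uniform: branching number |
|---|---|---|
| Median | $\log2\approx0.693$ | $1-\log2\approx0.307$ |
| Level $1-1/e$ | $1$ | $0.418$ |
| Uniformly drawn decile | $0.880$ | at most $0.744$ |
| Level $0.9$ | $2.303$ | $0.744$ |
| Exact sampling | $1$ | $1$ |

A level decoder recovers the large-baseline rates of every subcritical world exactly when $\ell=1$. On the decile grid this is achieved by using level 0.7 with probability about 0.291, and level 0.6 otherwise. This repair needs no retraining. By Theorem 2, it cannot be uniform over worlds.

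### 4.2 Mark Frequencies

Sampling every mark correctly does not give the correct mark frequencies. Let a root excite a second mark with mass $\varepsilon$, and let that mark excite itself with mass $\log2-\varepsilon^2$. The true long-run ratio of second-mark events to root events is $\varepsilon/(1-\log2+\varepsilon^2)$. By Corollary 1, the ratio of expected counts under median decoding tends to $1/\varepsilon$ at large baseline. A mark that is arbitrarily rare in the world can thus make up almost all of the rollout.

### 4.3 Time Normalization

Table 2: Median rollouts of the exact scale-invariant predictor on one-mark renewal worlds. Powers of $t$ hold up to $t^{o(1)}$. The true count is linear in every row.

| Delay law | Gap exponent $\beta$ | Events by time $t$ |
|---|---|---|
| Log-normal | $0$ | $t$ |
| Rayleigh | $-0.153$ | $t^{1.18}$ |
| Exponential | $-0.307$ | $t^{1.44}$ |
| Weibull, shape $0.5$ | $-0.614$ | $t^{2.59}$ |
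| Weibull, shape below $1-\log2$ | below $-1$ | infinite in finite time |

## 5 CONCLUSION

One-step guarantees for mark probabilities and conditional quantiles do not extend to median rollouts, even when the one-step error is zero. For linear Hawkes worlds, stability at all baselines ends at spectral radius $\log2$, and uniform control ends at branching number $1-\log2$. Recalibrating the level repairs the first threshold. No anchored decoder on a finite grid restores the second to 1. Under time normalization, no single level removes the drift for both exponential and log-normal delays. The behavior exactly at the thresholds, and the corresponding theory for queues of finite capacity, remain open.

## AI USE STATEMENT

The results and text were produced by an AI system. The proofs have not been machine-checked or independently reviewed. All reported numbers are evaluations of the stated formulas.

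## A THE HAZARD CONSUMED BY A DECODED EVENT

This appendix bounds the hazard that a $\nu$-decoder consumes in one step. Let $\mathcal F_n$ be generated by the first $n$ events, and write $\mathbb E_n$ for the corresponding conditional expectation. Step $n$ leads from $\tau_n$ to $\tau_{n+1}$ and consumes $S_n=\Lambda^n(\tau_{n+1})$. Define the accumulated hazard

$$A_k(t)=\mu_kt+\sum_{i\ge1:\ \tau_i\le t}\int_0^{t-\tau_i}\gamma_{k\kappa_i}(u)\,du .$$

Then $A_k(\tau_{n+1})-A_k(\tau_n)=\Lambda^n_k(\tau_{n+1})$ and $\mathbb EA(t)=\mu t+(\gamma*m)(t)$. In Appendices A and B, put $a=a_{\alpha_-}$ and $\ell_-=\ell_{\alpha_-}$.

**Lemma 1** (One step). *For every $n$ and $x\ge0$,*
$$\mathbb E_n[S_n\wedge\ell_-]\ge a,\qquad \Pr(S_n>x\mid\mathcal F_n)\le \frac{e^{-x}}{1-\alpha_+}.$$

*Proof.* Condition on $\mathcal F_n$ and fix a level $\alpha$. The variable $E=\Lambda^n(T)$ is standard exponential. Each mark with $\Lambda^n(Q_\alpha(k))\le x$ has $\Pr(E\le x\mid\kappa=k)\ge\alpha$. Summing over these marks gives $\alpha\Pr(S_n\le x)\le1-e^{-x}$. Hence

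$$\mathbb E[S_n\wedge\ell_\alpha]\ge\int_0^{\ell_\alpha}\Big(1-\frac{1-e^{-x}}\alpha\Big)dx=a_\alpha .$$

Each remaining mark has $\Pr(E>x\mid\kappa=k)\ge1-\alpha$, so $(1-\alpha)\Pr(S_n>x)\le e^{-x}$. Both claims follow because quantiles are nondecreasing in the level. □

Sum the first inequality over the steps $n<\sigma$, where $\sigma\ge1$ is a bounded stopping time. Bounding the last summand by $\ell_-$ gives

$$a\,\mathbb E\sigma\le\ell_-+\mathbb E|A(\tau_{\sigma-1})|.\tag{2}$$

The same argument applies conditionally, starting from any stopping time.

Call $\delta>0$ *short* if $\sum_k\int_0^\delta\gamma_{kj}\le a/2$ for all $j$. By integrability, every sufficiently small $\delta$ is short.

**Lemma 2** (Bounded exposure). *The mean $m(t)$ is finite for all $t$. Moreover, let $\delta$ be short, let $L>0$, and let $s$ be an $\mathcal F_i$-measurable time. Then*
$$W_i(s)=\#\{n\ge i:\ s-\delta\le\tau_n<s,\ \Lambda^n(s)\le L\}$$
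*satisfies $\mathbb E_iW_i(s)\le B:=1+2(L+\ell_-)/a$.*

*Proof.* Let $r$ be the branching number, and apply (2) to $\sigma=(|N(t+\delta)|\wedge j)+1$. An event after time $t$ adds at most $a/2$ to the hazard accumulated by $t+\delta$. Thus

$$a\,\mathbb E\sigma\le\ell_-+|\mu|(t+\delta)+r|m(t)|+\tfrac a2\,\mathbb E\sigma .$$

Letting $j\to\infty$ and inducting from $m(0)=0$ proves finiteness.

For the second claim, start at the first index counted by $W_i(s)$, if there is one. Let $G$ be the number of later events before time $s$. The first $G\wedge j$ steps consume at most $L+\frac a2(G\wedge j)$. The conditional form of (2) gives $\frac a2\mathbb E[G\wedge j]\le L+\ell_-$. Let $j\to\infty$ and use $W_i(s)\le1+G$. □

## B THE BALANCE LAW FOR A FIXED WORLD

This appendix shows that each decoded event of mark $k$ consumes, on average, about $\ell$ units of mark-$k$ hazard. We first treat steps at which the mark proportions are nearly constant, and then show that the other steps are few.

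### B.1 Nearly Proportional Hazards

Define the imbalance of step $n$ by

$$d_n=\sum_k\big|\ell p_k-\mathbb E_n\Lambda^n_k(\tau_{n+1})\big|.$$

By Lemma 1, $d_n\le\bar d:=\ell+1/(1-\alpha_+)$.

**Lemma 3** (Local balance). *For every $\varepsilon>0$ there are $L,\zeta>0$, depending only on $\varepsilon$ and $\nu$, with the following property. Let $t_L$ solve $\Lambda^n(t_L)=L$. If some constant vector $c\ge0$ satisfies*
$$\int_{\tau_n}^{t_L}\sum_k|\lambda^n_k(t)-c_k|\,dt\le\zeta,$$
*then $d_n\le\varepsilon$.*

*Proof.* Drop the index $n$. Put $w=c/|c|$, or take any probability vector if $c=0$. Then $\sum_k|\lambda_k-w_k\lambda|\le2\sum_k|\lambda_k-c_k|$. Hence the numbers $\eta_k=\int|\lambda_k-w_k\lambda|e^{-\Lambda}$ have sum $\eta\le2\zeta+2e^{-L}$. For every $t$,

$$\big|\Pr(\kappa=k,\,T\le t)-w_k(1-e^{-\Lambda(t)})\big|\le\eta_k .$$

Taking $t=\infty$ gives $|p_k-w_k|\le\eta_k$. Taking $t=Q_\alpha(k)$ then gives

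$$p_k\big|e^{-\Lambda(Q_\alpha(k))}-e^{-\ell_\alpha}\big|\le2\eta_k .$$

For $x\ge\ell_{\alpha_+}$ we have $|S-\ell_\alpha|\le e^x|e^{-S}-e^{-\ell_\alpha}|+S\mathbf 1\{S>x\}$. Therefore

$$|\mathbb ES-\ell|\le2\eta e^x+\mathbb E[S;S>x].$$

If also $L\ge x$, then $\sum_k|\Lambda_k(\tau_{n+1})-w_kS|\le2\zeta+2S\mathbf 1\{S>x\}$. Combining these bounds,

$$d_n\le\ell\eta+2\eta e^x+2\zeta+3\,\mathbb E[S;S>x].$$

By Lemma 1, the last term is uniformly small for large $x$. Fix such an $x$, then take $L$ large and $\zeta$ small. □

### B.2 Bounds

**Theorem 1** (Balance law). *Fix nonnegative integrable kernels $\gamma$ and a $\nu$-decoder. For every $\varepsilon>0$ there is a constant $C_\varepsilon$, independent of the baseline $\mu$, such that for all $t\ge0$,*

$$\big|\ell\,m(t)-\mu t-(\gamma*m)(t)\big|\le\varepsilon|m(t)|+C_\varepsilon(1+t).\tag{3}$$

*Proof.* Take $L,\zeta$ from Lemma 3 and $B$ from Lemma 2. Note that $B$ does not depend on $\delta$. For nonnegative $\tilde\gamma_{kj}\in C_c(0,\infty)$, extended by zero, put

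$$h(u)=\sum_{k,j}\Big(|\gamma_{kj}(u)-\tilde\gamma_{kj}(u)|+\sup_{0\le v\le\delta}|\tilde\gamma_{kj}(u)-\tilde\gamma_{kj}(u-v)|\Big).$$

Choose $\tilde\gamma$, and then a short $\delta$, so that $\int h\le\varepsilon\zeta/B$. At step $n$, set $c_k=\mu_k+\sum_{i=1}^n\tilde\gamma_{k\kappa_i}(\tau_n-\tau_i)$. For $\tau_n<s\le\tau_n+\delta$,

$$\sum_k|\lambda^n_k(s)-c_k|\le\sum_{i=1}^nh(s-\tau_i).$$

Call step $n$ *slow* if $\Lambda^n(\tau_n+\delta)<L$. Call it *rough* if

$$X_n:=\int_{\tau_n}^{\tau_n+\delta}\mathbf 1\{\Lambda^n(s)\le L\}\sum_{i=1}^nh(s-\tau_i)\,ds>\zeta .$$

By Lemma 3, every other step has $d_n\le\varepsilon$. Let $\sigma=|N(t)|+1$. It is integrable, and $\{n<\sigma\}=\{\tau_n\le t\}\in\mathcal F_n$.

(1) *Slow steps.* A slow step is counted by $W_0(s)$, where $s$ is the first multiple of $\delta$ exceeding $\tau_n$. The expected number of slow steps $n<\sigma$ is therefore at most $B(1+t/\delta)$.

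(2) *Rough steps.* Exchanging sums and integrals gives

$$\sum_{n<\sigma}X_n\le\sum_{1\le i<\sigma}\int h(u)\,W_i(\tau_i+u)\,du .$$

Condition the $i$-th term on $\mathcal F_i$ and apply Lemma 2. The expectation is at most $\varepsilon\zeta\,\mathbb E\sigma$. The expected number of rough steps $n<\sigma$ is thus at most $\varepsilon\,\mathbb E\sigma$.

(3) *Summation.* Summing conditional expectations over $n<\sigma$ yields

$$\big|\ell\,\mathbb EN(\tau_\sigma)-\mathbb EA(\tau_\sigma)\big|\le\mathbb E\sum_{n<\sigma}d_n\le\varepsilon(1+\bar d)\,\mathbb E\sigma+\bar dB(1+t/\delta).$$

It remains to replace $\tau_\sigma$ by $t$. This changes $N$ by one event and changes $A$ by at most $S_{\sigma-1}$ in norm. By Lemma 1,

$$\mathbb ES_{\sigma-1}\le x+\mathbb E\sum_{n<\sigma}(S_n-x)_+\le x+\frac{e^{-x}}{1-\alpha_+}\,\mathbb E\sigma .$$

Take $x$ large and rescale $\varepsilon$. No constant depends on $\mu$. □

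Write $\hat\gamma(z)=\int_0^\infty e^{-zu}\gamma(u)\,du$.

**Corollary 1** (Stability threshold). *In the setting of Theorem 1, the following hold.*

*(a) If $\rho(\Gamma)<\ell$, then $|m(t)|=O(t)$ as $t\to\infty$ for every baseline. As $|\mu|\to\infty$, both $\liminf_t m(t)/t$ and $\limsup_t m(t)/t$ equal $(\ell I-\Gamma)^{-1}\mu+o(|\mu|)$.*

*(b) If $\rho(\Gamma)>\ell$, let $z_*>0$ solve $\rho(\hat\gamma(z_*))=\ell$. Let $\mu=s\mu_0$, where every mark is reachable from the support of $\mu_0$ in the graph of $\Gamma$. Then*
$$\lim_{s\to\infty}\ \limsup_{t\to\infty}\ t^{-1}\log|m(t)|=z_* .$$

*Proof.* (a) Since $m$ is nondecreasing, $\gamma*m\le\Gamma m$. The matrix $(\ell I-\Gamma)^{-1}$ is nonnegative. Applying it to (3) with a small $\varepsilon$ gives $|m(t)|\le C(1+|\mu|)(1+t)$, with $C$ independent of $\mu$.

Let $\underline m$ and $\overline m$ be the componentwise lower and upper limits of $m(t)/t$. The upper limit of $(\gamma*m)(t)/t$ is at most $\Gamma\overline m$. By Fatou's lemma, its lower limit is at least $\Gamma\underline m$. With $\eta=\varepsilon|\overline m|+C_\varepsilon$, equation (3) gives

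$$(\ell I-\Gamma)\overline m\le\mu+\eta\mathbf 1,\qquad(\ell I-\Gamma)\underline m\ge\mu-\eta\mathbf 1 .$$

Apply the inverse, let $|\mu|\to\infty$, and then let $\varepsilon\to0$.

(b) For $z>z_*$, put $M_T=\int_0^Te^{-zt}m(t)\,dt$. Integrating (3) gives

$$(\ell I-\hat\gamma(z))M_T\le\mu/z^2+\big(\varepsilon|M_T|+C_\varepsilon(z^{-1}+z^{-2})\big)\mathbf 1 .$$

As in (a), $M_T$ is bounded in $T$. Since $m$ is nondecreasing, the growth exponent is at most $z$.

Now take $0<z<z_*$ with $\det(\ell I-\hat\gamma(z))\neq0$. Such $z$ are dense, because the determinant is analytic and has a nonzero limit at infinity. Suppose that $M=\int_0^\infty e^{-zt}m(t)\,dt$ is finite along a sequence $s\to\infty$. Pass to a subsequence on which $(M,s)/(|M|+s)\to(x,y)$, so that $|x|+y=1$. Integrating (3) and using that $\varepsilon$ is arbitrary,

$$\ell x=y\mu_0/z^2+\hat\gamma(z)x .$$

The determinant condition forces $y>0$. Reachability then makes every coordinate of $x$ positive. Since $\hat\gamma(z)x\le\ell x$, we obtain $\rho(\hat\gamma(z))\le\ell$, a contradiction. Thus $|M|=\infty$ for all large $s$, and the growth exponent is at least $z$. □

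## C THE SHARP THRESHOLD FOR UNIFORM GUARANTEES

The constant in Theorem 1 depends on the kernels. This appendix determines when a bound can be independent of them. The extremal hazard is a comb whose teeth cycle through $R$ marks, with total mass $\ell_\alpha$ per cycle. The first tooth of each mark then holds a fraction $\alpha$ of its probability, so its $\alpha$-quantile lies within one cycle. For large $R$, a step consumes about $\mathbb E[E\mid E\le\ell_\alpha]=a_\alpha$, where $E$ is standard exponential.

**Theorem 2** (Uniform threshold). *Let $\alpha\in(0,1)$.*

*(a) In every world with branching number at most $r<a_\alpha$, the $\alpha$-decoder satisfies*
$$|m(t)|\le\frac{|\mu|t+\ell_\alpha}{a_\alpha-r}.$$

*(b) Let $r>a_\alpha$ and fix $\omega$ in (1). There are $c>0$, $q>1$ and $C_1<\infty$ with the following property. For every $d\ge1$ there is an acyclic world with one root, $O(d)$ marks, bounded compactly supported kernels, and branching number $r$, in which every decoder satisfying (1) has*
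$$\Pr\big(|N(C_1/|\mu|)|\ge q^d\big)\ge c .$$
*In particular, $\mathcal I(r)=\infty$.*

*Proof of (a).* Apply (2) to $\sigma=(|N(t)|\wedge j)+1$. Use $|A(\tau_{\sigma-1})|\le|\mu|t+r\sigma$ and let $j\to\infty$. □

*Proof of (b).* The argument has five steps.

(1) *Constants.* For an integer $R\ge2$, put

$$b=\frac{\ell_\alpha}R,\qquad u_R=\frac{\sum_{i=1}^Rie^{-bi}}{\sum_{i=1}^Re^{-bi}},\qquad \bar y=u_R+\frac\alpha{1-\alpha}.$$

As $R\to\infty$, $b\,u_R\to\alpha^{-1}\int_0^{\ell_\alpha}xe^{-x}dx=a_\alpha$. Fix $R$ and $q>1$ with $qb(\bar y+2)<r$. For $g\ge1$, define

$$n_g=\lceil qn_{g-1}\rceil,\qquad M_g=\lfloor rn_{g-1}/b\rfloor .$$

Choose the integer $n_0$ so large that $M_g\ge\max\{R,(\bar y+2)n_g\}$ for all $g\ge1$, and

$$\sum_{g\ge1}\big(e^{-2n_g/R^2}+n_ge^{-bn_g}\big)\le\tfrac14.\tag{4}$$

Put $M_0=n_0$. These choices do not depend on $d$. Given $d$, choose $C\ge1$ with $n_d\,\omega(C)\le1/8$. Call the event in (1) an *overshoot*.

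(2) *The world.* The root is layer $-1$ and is the only mark with a baseline. Layers $g=0,\dots,d$ have disjoint sets of marks, and layer $g$ has $M_g$ *teeth*. In layer 0, each tooth has its own mark. In layer $g\ge1$, tooth $j$ has mark $(g,\,j\bmod R)$.

Set $D_{-1}=0$. Tooth $(g,j)$ is an interval $[t_{g,j},\,t_{g,j}+D_{g-1}+1]$. Place the teeth in lexicographic order, starting at $t_{0,1}=1$, so that each left endpoint exceeds $C$ times the preceding right endpoint. Let $D_g$ be $C$ times the last right endpoint in layer $g$.

For each $j$, every mark of layer $g-1$ excites the mark of tooth $(g,j)$ with density $r/M_g$ at lags in $[t_{g,j},t_{g,j}+1]$. There is no other excitation, so the branching number is $r$. Finally, choose the root rate $|\mu|$ so that $n_d|\mu|D_d\le1/8$.

Measure time from the first event, which is necessarily a root event. Until a second root event or an overshoot, each emitted time is at most $CQ_\alpha(\kappa)$. By induction on $g$, events of layer $g$ then occur in $[0,D_g]$, and the hazard of layer $g$ is supported on its teeth. The teeth of one layer carry translates of the same hazard profile. For $g\ge1$, each has mass at least $b$ once layer $g-1$ has produced $n_{g-1}$ events.

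(3) *Ignition.* Fix $C_0$ with $\omega(C_0)\le1/2$. With probability at least $1/2$, the first event occurs within $C_0\ell_\alpha/|\mu|$ of the start. Require next that the marks of layer 0 are emitted in order, without overshoot.

Each required tooth lies wholly ahead when its turn comes. The competing hazard up to its end is at most $r+1$. Each of these steps therefore has conditional probability at least

$$\theta=\tfrac12e^{-r-1}(1-e^{-r/n_0}).$$

Ignition succeeds with probability at least $\theta^{n_0}/2$, whatever $d$ is.

(4) *Progress through a comb.* For $g\ge1$, *phase $g$* starts at the $n_{g-1}$-th event of layer $g-1$ and ends at the $n_g$-th event of layer $g$. Consider a step in this phase, before any second root event or overshoot. Let $J$ be the number of layer-$g$ teeth whose left endpoint has been reached. Let $x_i$ be the probability that the exact next event is a layer-$g$ event in tooth $J+i$, with $x_i=0$ for nonexistent teeth.

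For $i\ge1$ these teeth lie wholly ahead and share a profile, so $x_{i+1}\le e^{-b}x_i$. For $1\le i\le R$, put $\pi_i=\sum_{j\ge0}x_{i+jR}$. Then

$$\pi_{i+1}\le e^{-b}\pi_i\quad(i<R),\qquad\sum_{j\ge1}x_{i+jR}\le e^{-bR}\pi_i=(1-\alpha)\pi_i .$$

By the second inequality, the mark congruent to $J+i$ has its $\alpha$-quantile no later than the end of tooth $J+i$. For $i=R$, the quantile lies in tooth $J$ itself unless $x_0<\alpha(x_0+\pi_R)$.

When the mark congruent to $J+i$ is sampled, define

$$Y=i\quad(i<R),\qquad Y=R\,\mathbf 1\{x_0<\alpha(x_0+\pi_R)\}\quad(i=R).$$

Without overshoot, the spacing of the teeth ensures that $J$ increases by at most $Y$.

Since $\pi_ie^{bi}$ is nonincreasing, $\sum_ii\pi_i\le u_R\sum_i\pi_i$ and $R\pi_R\le\sum_i\pi_i$. Hence

$$\mathbb E_n[Y;\ \text{layer }g\text{ is sampled}]\le\sum_{i=1}^Ri\pi_i+\frac\alpha{1-\alpha}R\pi_R\le\bar y\sum_{i=1}^R\pi_i .$$

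Given the past and given that layer $g$ is sampled, $Y$ thus lies in $[0,R]$ and has mean at most $\bar y$.

(5) *Survival.* Realize each sampled mark as the mark of a *virtual event* $(T,\kappa)$ drawn from the exact law, with $T$ hidden from the decoder. Follow the first $n_d$ steps after ignition, stopping at the first failure. All of them belong to phases $1,\dots,d$. There are three kinds of failure.

- *An overshoot, or a virtual root event with $T\le D_d$.* The total probability is at most $n_d(\omega(C)+|\mu|D_d)\le1/4$.
- *The values $Y$ in phase $g$ sum to more than $(\bar y+1)n_g$.* There are at most $n_g$ of them. By the Azuma–Hoeffding inequality, the probability is at most $e^{-2n_g/R^2}$.
- *A virtual event in phase $g$ has $T>D_g$.*

To bound the third kind, note that before any failure phase $g$ starts with $J=0$, and events of earlier layers do not change $J$. So $J\le(\bar y+1)n_g$, and at least $n_g$ whole teeth remain. Consequently

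$$\Pr(T>D_g\mid\text{past})\le e^{-bn_g}\Pr(T>D_{g-1}\mid\text{past}).$$

A step with $T>D_{g-1}$ either emits a layer-$g$ event or fails. Phase $g$ therefore contains at most $n_g$ such steps. Summing over its steps bounds the probability of the third kind of failure by $n_ge^{-bn_g}$.

By (4), with conditional probability at least $1/2$ there is no failure. In that case $n_d\ge q^d$ events occur within $D_d\le1/|\mu|$ of the first event. The claim follows with $c=\theta^{n_0}/4$ and $C_1=C_0\ell_\alpha+1$. The world has $1+n_0+Rd$ marks. □

**Remark 1** (The role of conditioning on the mark). A decoder that used the exact *marginal* median would consume $\log2$ at every step. The proof of (a) would then give a uniform bound for all $r<\log2$. The loss from $\log2$ to $1-\log2$ is due to conditioning the median on the sampled mark.

## D DRIFT UNDER TIME NORMALIZATION

This appendix studies the scale-invariant population target identified in Proposition 2(b) of the EventFM paper. There is one mark. The log-gaps $y_1,y_2,\dots$ are independent with density $f(\cdot-\vartheta)$, where $f$ is known and $\vartheta$ is the unknown log-scale.

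### D.1 The Invariant Predictor

The differences of $y_1,\dots,y_n$ have density $\int\prod_{i\le n}f(y_i-\vartheta)\,d\vartheta$. Taking a ratio shows that the predictor given the normalized history is, for any prior on the scale,

$$\Pr(y_{n+1}\le y)=\int F(y-\vartheta)\,\pi_n(d\vartheta),\qquad\pi_n(d\vartheta)\propto\prod_{i\le n}f(y_i-\vartheta)\,d\vartheta.\tag{5}$$

Here $F$ is the distribution function of $f$. This is the familiar flat-prior predictor (Liang & Barron, 2004). It coincides with the normalized oracle, so its in-context excess risk in the sense of the EventFM paper is zero.

Let $q_n(y_1,\dots,y_n)$ be the $\alpha$-quantile of (5). The rollout starts from any context with at least one gap and iterates $y_{n+1}=q_n(y_1,\dots,y_n)$.

**Assumption 1** (Log-concave log-delays). *The density is $f=e^{-V}$, where $V:\mathbb R\to\mathbb R$ is continuously differentiable and strictly convex.*

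This holds for exponential, Rayleigh, Weibull, gamma, log-normal and inverse Gaussian delays. Let $x_\alpha=F^{-1}(\alpha)$, and define

$$\Psi(b,x)=\int_0^1V'(x+b\log u)\,du,\qquad\beta=\sup\{b:\Psi(b,x_\alpha)>0\}.$$

The integrand is monotone in $u$ and bounded near $u=1$, so $\Psi$ is defined in $[-\infty,\infty]$. It is nonincreasing in $b$, and strictly decreasing where finite. Since $V'(-\infty)<0<V'(+\infty)$, monotone convergence shows that $\beta$ is finite.

### D.2 The Drift Exponent

**Theorem 3** (Power-law drift). *Under Assumption 1, from every initial context, the $n$-th decoded gap is $n^{\beta+o(1)}$. If $\beta>-1$, the rollout has $t^{1/(1+\beta)+o(1)}$ events by time $t$. If $\beta<-1$, it has infinitely many events in finite time.*

*Proof.* Adding a constant to every argument of $q_n$ adds that constant to its value. Raising $y_i$ to $y_i'$ multiplies $\pi_n$ by a multiple of $f(y_i'-\vartheta)/f(y_i-\vartheta)$, which increases in $\vartheta$ by log-concavity. Thus $q_n$ is nondecreasing in each argument.

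Fix $b>\beta$, so that $\Psi(b,x_\alpha)<0$. For $b\ne0$, the substitution $v=x+b\log u$ writes $\Psi(b,x)$ as $|b|^{-1}e^{-x/b}$ times the integral of $V'(v)e^{v/b}$ over a half-line ending at $x$. Hence $\Psi(b,\cdot)$ is either finite and continuous, or identically infinite with a fixed sign. Continuity is immediate for $b=0$. We may therefore choose $\eta>0$ with $\Psi(b,x_\alpha+2\eta)<0$.

Feed the predictor the trial sequence $z_i=b\log i$, and put $\phi=\vartheta-z_{n+1}$. The logarithmic derivative of the posterior density of $\phi$ is

$$\sum_{i=1}^nV'\Big(b\log\frac i{n+1}-\phi\Big),$$

which decreases in $\phi$. At $\phi=-x_\alpha-2\eta$, this sum divided by $n$ converges to $\Psi(b,x_\alpha+2\eta)$, as a Riemann sum of a monotone function. So for some $c>0$ and all large $n$, the derivative is at most $-cn$ on $[-x_\alpha-2\eta,\infty)$.

Comparing the density with its translate by $\eta$ gives $\pi_n(\phi>-x_\alpha-\eta)\le e^{-cn\eta}$. By (5), the predictive probability of $\{y_{n+1}\le z_{n+1}\}$ is at least

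$$(1-e^{-cn\eta})\,F(x_\alpha+\eta),$$

which exceeds $\alpha$ for large $n$. Thus $q_n(z_1,\dots,z_n)\le z_{n+1}$ for all $n\ge n_1$, where $n_1$ may be taken to exceed the length of the initial context.

Choose $C$ with $y_i\le z_i+C$ for $i\le n_1$. Monotonicity and equivariance extend this inequality to every $i$. Hence $\limsup y_n/\log n\le b$.

For $b<\beta$, choose $\eta>0$ with $\Psi(b,x_\alpha-2\eta)>0$. The same argument with the inequalities reversed gives $\liminf y_n/\log n\ge b$. So $y_n/\log n\to\beta$, and summing the gaps gives the remaining claims. □

**Corollary 2** (No common drift-free level). *For Weibull delays of shape $\xi$, $\beta=(\ell_\alpha-1)/\xi$. For log-normal delays with log standard deviation $\sigma$, $\beta=\sigma\Phi^{-1}(\alpha)$. No level gives $\beta=0$ for both.*

*Proof.* In the Weibull case, $V'(y)=\xi(e^{\xi y}-1)$ and $e^{\xi x_\alpha}=\ell_\alpha$. Thus $\Psi(b,x_\alpha)=\xi\big(\ell_\alpha/(1+\xi b)-1\big)$ for $b>-1/\xi$. In the log-normal case, $\Psi(b,x_\alpha)=(x_\alpha-b)/\sigma^2$. The two exponents vanish only at $\alpha=1-1/e$ and $\alpha=1/2$, respectively. □

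### D.3 Interpretation, Scope and Limitations

**Remark 2** (Scope).

(i) *Predictors.* Theorems 1 and 2 give the decoder the true law, including the time scale and marks not yet observed. Theorem 3 uses the normalized population target for a prior with one known delay shape. No claim is made about the trained EventFM network.

(ii) *Worlds.* The Hawkes examples need unbounded pending capacity, so they lie outside EventFM's pretraining prior. The combs of Theorem 2 also use widely separated time scales. They limit what can be guaranteed and are not proposed as typical data.

(iii) *Horizons and losses.* The results concern counts, rates and mark frequencies over long rollouts. They do not show that medians are poor point forecasts over a few events.

(iv) *Decoders.* Theorem 2(b) does not cover decoders that alter the mark probabilities. Nor does it cover decoders that violate (1), for example by using the quantiles of other marks.
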